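\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\CP}{CP}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Ising Log Partition Function on the Stochastic Block Model:\\ Exact Limit and Dependence on the Community Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
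\maketitle

\begin{abstract}
A sparse stochastic block model with two communities of equal average degree has three parameters: the degree $d$, the second eigenvalue $\lambda$, and the ratio $r\ge1$ of the community sizes. We study the antiferromagnetic Ising model on this graph at inverse temperature $\beta$, and put $\theta=\tanh(\beta/2)$. Whenever $\theta^2\max\{d,2\}<1$, we identify the limit of the normalized log partition function. It exceeds the Erd\H{o}s--R\'enyi value exactly when $-d\lambda\theta>1$.

We then study how the limit depends on $r$ when $\lambda<0$. For large $d$ it is strictly decreasing on the whole range of $r$, and we find the order of its derivative. Near the critical temperature we compute the derivative with its exact constant, down to the Kesten--Stigum threshold $d\lambda^2=1$ for every $d\ge2$. There the monotonicity reverses: the limit decreases in $r$ if $d|\lambda|>2$ and increases if $d|\lambda|<2$. In both cases the log partition function gives a consistent estimator of $r$.
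\end{abstract}

\section{Introduction}

In the two-community stochastic block model (SBM), the nodes $u\in\{1,\dots,n\}$ receive independent labels $\tau_u\in\{0,1\}$ with law $(\pi_0,\pi_1)$. Given the labels, each pair $uv$ is an edge with probability $\alpha_{\tau_u\tau_v}/n$, independently. If both communities have average degree $d$, we can write
\[
\pi_0=\frac1{1+r},\qquad \pi_1=\frac r{1+r},\qquad
\alpha_{ab}=d(1-\lambda)+\frac{d\lambda}{\pi_a}I(a=b).
\]
We take $-1<\lambda\le1$ and $r\ge1$. When $\lambda<0$, the requirement $\alpha_{00}\ge0$ restricts $r$ to $[1,1/|\lambda|]$. The log partition function of the graph $G$ and its normalized mean are
\[
Z(\beta,G)=\log\sum_{\sigma\in\{\pm1\}^n}\exp\Big(-\beta\sum_{uv\in E(G)}I(\sigma_u=\sigma_v)\Big),
\qquad F_n=\frac1n\E Z(\beta,G),\qquad\beta>0 .
\]

The local limit of $G$ does not depend on $\lambda$ or $r$. Nevertheless, \citet[Theorem 2.5]{liu} showed that $F_n$ depends on $r$. For $\lambda<0$, $\beta\le1$, and large $d$ and $\beta d$, that theorem bounds the derivative of $F_n$ in $r$ from above. At $\beta=d^{-1/2}$ the bound is negative when $d\ge C_1(\lambda)$ and $r-1\ge C_2(\lambda)d^{-1/4}$, which makes $r$ estimable in that range. The theorem does not identify a limit, and it leaves the sign of the derivative open for moderate $d$, for $\beta$ of order $1/d$, and for $r$ near $1$. This paper addresses those four points.

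\subsection{Related work on sparse stochastic block model}

Above the Kesten--Stigum threshold, that is for $d\lambda^2>1$, edge and cycle counts estimate $d$ and $\lambda$ consistently \citep{mns,liu}. \citet{als} learn general sparse graphons above this threshold by a different method. So the estimability of $r$ is known, and what is new here concerns the log partition function.

On graphs without planted structure, the zero-field high temperature phase is understood. See \citet{gt} for the diluted spin glass, and \citet{clms} and \citet{bencs} for the antiferromagnet on random regular graphs. In that phase all cavity fields vanish. \citet{bcs} prove replica symmetric formulas for general diluted models in high temperature and subcritical regimes where the cavity equation has a unique solution. \citet{mr} treat coupling matrices whose spectrum has width less than $1$. Both hypotheses fail when $-d\lambda\theta>1$.

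At all temperatures, the M\'ezard--Parisi formula is now known for diluted models that admit an interpolation bound, including the Erd\H{o}s--R\'enyi antiferromagnet \citep{openai,pan26}. For $\lambda<0$ the matrix $\alpha$ is indefinite and that bound is not available. Non-convex models with Gaussian couplings are treated by \citet{bm}.

On the SBM itself, \citet{ccks} evaluate the minimum bisection for equal communities when $d\lambda^2\ge C\log d$. For the related modularity Hamiltonian, \citet{zm} predicted by the cavity method a replica symmetric phase that is correlated with the communities. Theorem \ref{thm1} establishes a transition of this kind for our model.

\subsection{Motivation and technique}

Approximating the energy uniformly over all configurations, as in \citet{liu}, costs an error of order $\beta\sqrt d$ per node. This hides the dependence on $r$ when $r$ is near $1$ or $d$ is moderate. We therefore begin with an exact formula.

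The proof uses several known tools:
\begin{itemize}
\item the scheme of \citet{ass};
\item the pinning lemma \citep{mon,rt,ckpz};
\item stochastic stability \citep{ac}, obtained from a Poisson perturbation as in \citet{pan13};
\item the passage from decorrelation to the cavity equation \citep{cp}.
\end{itemize}
We prove the versions that we need. The main step shows that stochastic stability cancels the reweighting caused by a new node. A Hellinger-type measure of dependence then contracts by the factor $d\theta^2$, much as information does in reconstruction on trees \citep{martin}. This needs no convexity. To study the derivative in $r$, we write it as the error of a trapezoid rule and compare a cavity solution with its mirror image. All error terms are then proportional to $r-1$.

\subsection{Outline}

Section \ref{sec21} evaluates the log partition function. Section \ref{sec22} treats its dependence on $r$ and the estimation of $r$. The lemmas stated in these two sections are proved in Section \ref{sec3}. Section \ref{sec4} lists what remains open.

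\subsection{Notations}

Throughout,
\[
\theta=\tanh\frac\beta2,\qquad \Lambda=-d\lambda\theta,\qquad \kappa=\frac{r-1}{r+1},\qquad
g(h)=\atanh(\theta\tanh h),\qquad \ell=\log\cosh .
\]
The stochastic matrix $P_{ab}=\pi_b\alpha_{ab}/d=(1-\lambda)\pi_b+\lambda I(a=b)$ is self-adjoint for $(x,x')_\pi=\sum_a\pi_ax_ax'_a$. It has orthonormal eigenvectors $\mathbf 1$ and $\phi=(\sqrt r,-1/\sqrt r)$, with eigenvalues $1$ and $\lambda$. We put
\begin{equation}\label{eq:q}
q(x)=(x,Px)_\pi=(1-\lambda)(x,\mathbf 1)_\pi^2+\lambda(x,x)_\pi=(x,\mathbf 1)_\pi^2+\lambda\pi_0\pi_1(x_0-x_1)^2 .
\end{equation}
On $\mathbb R^2$, $|\cdot|$ is the maximum norm. The integral of $f$ against $\nu$ is $\nu(f)$, and $\nu(h^k)$ or $\nu(y^k)$ is a moment. For a finite measure $\omega$, $\CP(\omega)$ is the law of the sum of the points of a Poisson process with intensity $\omega$. Gibbs averages are written $\la\cdot\ra$. We write $X\asymp Y$ if $Y/C\le X\le CY$.

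\section{Main results}

\subsection{Evaluating the log partition function}\label{sec21}

\begin{condition}\label{cond}
$d\theta^2<1$ and $2\theta^2<1$.
\end{condition}

For $d\ge2$ the second inequality follows from the first, and both hold for all $\beta\le2/\sqrt d$.

Let $\nu=(\nu_0,\nu_1)$ be a pair of probability measures on $[-\infty,\infty]$. Let $\gamma_a$ be the law of $-g(h)$ under $\nu_a$, and set
\[
\omega_a=d\sum_bP_{ab}\gamma_b,\qquad m_a=\nu_a(\tanh),\qquad \rho^2=\max_a\nu_a(h^2).
\]
We call $\nu$ a \emph{fixed point} if $\nu_a=\CP(\omega_a)$ for $a=0,1$. Define
\begin{align*}
V_a&=\CP(\omega_a)(\ell)-\omega_a(\ell), &
L_{ab}&=\iint\log(1-\theta\tanh h\tanh h')\,\nu_a(dh)\nu_b(dh'),\\
\cB(\nu)&=\sum_a\pi_aV_a-\frac d2\sum_{a,b}\pi_aP_{ab}L_{ab}, &
\Psi(\nu)&=V_0-V_1-\frac{d\lambda}2(L_{00}-L_{11}).
\end{align*}
The Bethe functional $\cB$ is continuous. The fixed points form a compact set, which contains the trivial pair of point masses at $0$, where $\cB=0$. Hence
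\[
\Phi=\Phi(d,\lambda,r,\beta)=\max\{\cB(\nu):\nu\text{ is a fixed point}\}
\]
is well defined and nonnegative. A \emph{maximizer} is a fixed point that attains $\Phi$.

\begin{theorem}\label{thm1}
Assume Condition \ref{cond}.
\begin{enumerate}
\item $\frac1nZ(\beta,G)$ converges in $L^2$ to
\[
F(d,\lambda,r,\beta)=\log2-\frac d2\log(1+\theta)+\Phi .
\]
\item $\Phi=0$ if $\Lambda\le1$, and $\Phi>0$ if $\Lambda>1$.
\item $\Phi$ is locally Lipschitz. Wherever the partial derivative on the left exists, every maximizer $\nu$ satisfies
\[
\partial_r\Phi=-\frac{\Psi(\nu)}{(1+r)^2},\qquad
\partial_\theta\Phi=-\frac d2\sum_{a,b}\pi_aP_{ab}\iint\frac{\tanh h\tanh h'}{1-\theta\tanh h\tanh h'}\,\nu_a(dh)\nu_b(dh').
\]
\end{enumerate}
\end{theorem}

In particular, under Condition \ref{cond} the limit does not depend on $r$ unless $\lambda<0$ and $d\lambda^2>1$.

The proof uses an auxiliary model with a small perturbation and a penalty on the magnetizations.

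\begin{definition}
Fix $K\ge0$ and $z\in[-1,1]^2$. The \emph{system $(N,n)$} lives on an SBM with $N$ nodes and edge probabilities $\alpha_{ab}/n$. Let $k_u^\pm$ be Poisson with mean $n^{-1/2}$ and let $\xi_0,\xi_1$ be uniform on $[0,1]$, all independent. Put $S_a=\frac1n\sum_{u:\tau_u=a}(\sigma_u-z_a)$ and
\[
\cZ_{N,n}=2^{-N}\sum_\sigma e^{-\frac{Kn}2(S_0^2+S_1^2)}\prod_{uv\in E}(1-\theta\sigma_u\sigma_v)
\prod_u(1+\theta\sigma_u)^{k_u^+}(1-\theta\sigma_u)^{k_u^-}e^{\xi_{\tau_u}\sigma_u/\sqrt n}.
\]
Let $\varphi_n^{K,z}=\frac1n\E\log\cZ_{n,n}$. Let $x_u=\la\sigma_u\ra$, and let $\hat\nu_a$ be the empirical law of $\atanh x_u$ over community $a$.

A pair $\nu$ is a \emph{$(K,z)$-solution} if each $\nu_a$ is the translate of $\CP(\omega_a)$ by $B_a=-K\pi_a(m_a-z_a)$.
\end{definition}

Since $e^{-\beta I(\sigma_u=\sigma_v)}=(1-\theta\sigma_u\sigma_v)/(1+\theta)$, we have
\begin{equation}\label{eq:norm}
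\varphi_n^{K,z}\le\varphi_n^{0,0}=F_n-\log2+\tfrac d2\log(1+\theta)+O(n^{-1/2}).
\end{equation}

We always take $N=n-j$ with $j$ fixed. System $(N,n)$ arises from system $(N-1,n)$ by inserting the node $v=N$. Given $\tau_v=a$, the insertion has the following description, up to $o(1)$ in total variation. The node has a Poisson($d$) number $k$ of neighbors $u_1,\dots,u_k$. They have independent labels with law $P_{a\cdot}$ and are chosen independently and uniformly in their communities. The weight of $(\sigma,\sigma_v=s)$ is the old weight of $\sigma$ multiplied by
\begin{equation}\label{eq:insert}
\tfrac12\,e^{-KS_a(s-z_a)+O(n^{-1/2})}\prod_{i\le k}(1-s\theta\sigma_{u_i}).
\end{equation}

\begin{lemma}\label{lem:rs}
Assume Condition \ref{cond} and fix $j,K,z$. In system $(n-j,n)$, as $n\to\infty$:
\begin{enumerate}
\item for fixed $k$ and independent uniform nodes $u_1,\dots,u_k$, we have $\E|\la\prod_i\sigma_{u_i}\ra-\prod_ix_{u_i}|\to0$;
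\item every subsequential limit in law of $\hat\nu$ is almost surely a $(K,z)$-solution.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:unique}
Assume Condition \ref{cond} and let $K>K_0=d^2\theta^2/(\pi_0(1-\theta\sqrt d))$. For each $z$ there is exactly one $(K,z)$-solution. It is continuous in $(r,\theta,z)$ and satisfies $\rho\le C|z|$. The constant $C$ depends only on upper bounds for $K$, $d\theta$ and $(1-\theta\sqrt d)^{-1}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm1}]
\emph{Conclusion 1.} One edge changes $Z$ by at most $\beta$. The Efron--Stein inequality, applied to the labels and to uniform variables that generate the edges, gives $\operatorname{Var}Z=O(n)$. So it suffices to prove $\varphi_n^{0,0}\to\Phi$.

We consider two cases: $K=0$, or $K>K_0$ and $z=m(\nu)$ for a fixed point $\nu$. In the second case $\nu$ is the unique $(K,z)$-solution, so Lemma \ref{lem:rs} gives $\hat\nu\to\nu$ in probability and $\E\la S_a^2\ra\to0$. In both cases, therefore, $K\E\la S_a^2\ra\to0$.

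Start from system $(n-1,n)$ and insert a node with label $a$. By \eqref{eq:insert}, Lemma \ref{lem:rs} and the identity
\[
\frac12\sum_{s=\pm1}\prod_i(1+s\tanh y_i)=\frac{\cosh\sum_iy_i}{\prod_i\cosh y_i},
\]
this increases $\E\log\cZ$ by $\E V_a(\hat\nu)+o(1)$.

Now pass instead from system $(n-1,n)$ to system $(n-1,n-1)$. This adds an asymptotically Poisson($d/2$) number of edges, whose end labels have law $\pi_aP_{ab}$. The change in the perturbation contributes $O(n^{-1/2})$ in mean, and the penalty changes by $O(K(S_0^2+S_1^2))$. So the increase is $\frac d2\sum_{a,b}\pi_aP_{ab}\E L_{ab}(\hat\nu)+o(1)$.

Both increments are uniformly integrable, since each is bounded by a constant times one plus the number of new factors. Subtracting,
\[
\E\log\cZ_{n,n}-\E\log\cZ_{n-1,n-1}=\E\cB(\hat\nu)+o(1).
\]
Average over $n$. The first case gives $\limsup\varphi_n^{0,0}\le\Phi$, because $(0,z)$-solutions are fixed points. The second case gives
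\begin{equation}\label{eq:pen}
\lim_n\varphi_n^{K,m(\nu)}=\cB(\nu)\qquad\text{for every fixed point $\nu$ and every $K>K_0$.}
\end{equation}
With \eqref{eq:norm}, this yields $\liminf\varphi_n^{0,0}\ge\Phi$.

\emph{Conclusion 2.} Given the labels, the mean of $\prod_{uv\in E}(1-\theta\sigma_u\sigma_v)$ is at most $\exp(-\frac\theta n\sum_{u<v}\alpha_{\tau_u\tau_v}\sigma_u\sigma_v)$. Apply Jensen's inequality and group the configurations by their two magnetizations. This gives
\[
\limsup_n\varphi_n^{K,z}\le\max_{x\in[-1,1]^2}\Big\{-\frac{d\theta}2q(x)-\sum_a\pi_a\mathcal I(x_a)-\frac K2\sum_a\pi_a^2(x_a-z_a)^2\Big\},
\]
where $\mathcal I(x)=\sum_\pm\frac{1\pm x}2\log(1\pm x)\ge x^2/2+x^4/12$. Let $K\to\infty$ in \eqref{eq:pen} and use \eqref{eq:q}. Every maximizer then satisfies
\begin{equation}\label{eq:mf}
0\le\Phi\le-\frac{d\theta}2q(m)-\sum_a\pi_a\mathcal I(m_a)\le\sum_a\pi_a\Big(\frac{\Lambda-1}2m_a^2-\frac{m_a^4}{12}\Big).
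\end{equation}
Hence $\Phi=0$ if $\Lambda\le1$.

Let $\Lambda>1$. Fix a large $K$, and take $z_a=t\phi_a(1-\frac{\Lambda-1}{K\pi_a})$ with $t\ge0$ small. The $(K,z)$-solution has $\rho=O(t)$, so taking means in its defining equation gives $m=B-d\theta Pm+O(t^2)$. Together with $B_a=-K\pi_a(m_a-z_a)$, this is a linear system for $m$, invertible for large $K$. Its solution is $m=t\phi+O(t^2)$, $B=(1-\Lambda)t\phi+O(t^2)$. By Lemma \ref{lem:rs}, the bounded derivative $\partial_t\varphi_n^{K,z}$ converges to
\[
-\sum_a\pi_aB_a\,\partial_tz_a=(\Lambda-1)\,t\sum_a\pi_a\phi_a^2\Big(1-\frac{\Lambda-1}{K\pi_a}\Big)+O(t^2).
\]
This is positive for small $t>0$. Since $\varphi_n^{K,0}\to0$ by \eqref{eq:pen}, integration and \eqref{eq:norm} give $\Phi>0$.

\emph{Conclusion 3.} We have $\pi_0^2\partial_{\pi_0}\alpha_{00}=-d\lambda$ and $\pi_1^2\partial_{\pi_0}\alpha_{11}=d\lambda$. Differentiating the law of the labels and edges gives
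\begin{equation}\label{eq:dpi}
\partial_{\pi_0}\varphi_n^{K,z}=V_0^n-V_1^n-\frac{n-1}n\,\frac{d\lambda}2\,(L_0^n-L_1^n).
\end{equation}
Here $V_a^n$ is the mean increment of $\log\cZ$ when a node with label $a$ is inserted. Similarly, $L_a^n$ is the mean increment when a pair in community $a$ is switched from a non-edge to an edge. The same differentiation shows that all partial derivatives of $F_n$ are locally bounded, uniformly in $n$. So $\Phi$ is locally Lipschitz.

Let $\nu$ be a maximizer at given parameters. Freeze $z=m(\nu)$ and $K>K_0$, and vary $\pi_0$ slightly. By \eqref{eq:insert} and the two lemmas, \eqref{eq:dpi} converges boundedly to a continuous function of $\pi_0$. At the given parameters $B=0$, and this function equals $\Psi(\nu)$. Thus $\lim_n\varphi_n^{K,z}$ is a $C^1$ function of $\pi_0$ that touches $\Phi$ from below, by \eqref{eq:norm} and \eqref{eq:pen}. So $\partial_{\pi_0}\Phi=\Psi(\nu)$ if the derivative exists. Finally, $\partial_r=-(1+r)^{-2}\partial_{\pi_0}$.

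The same touching argument applies to $\theta$. An edge $uv$ contributes $-\la\sigma_u\sigma_v\ra/(1-\theta\la\sigma_u\sigma_v\ra)$ to $\partial_\theta\log\cZ$, where the average is taken without that edge. The perturbation contributes $O(\sqrt n)$ in mean.
\end{proof}

\subsection{Dependence on $r$ when $\lambda<0$}\label{sec22}

Define
\[
Q(r)=\frac13+\frac1{d\lambda^2-1}+\frac{d|\lambda|-2}{3(d|\lambda|+1)}\cdot\frac{(r-1)^2}r,\qquad
\Gamma(r)=\begin{cases}(1-\lambda)\kappa&\text{if }r\le1-2\lambda,\\[2pt]
\dfrac{|\lambda|(1+r)^2}{4(r+\lambda)^2}&\text{if }r\ge1-2\lambda.\end{cases}
\]
If $d\lambda^2>1$, then $Q>1/4$ on $[1,1/|\lambda|]$. Indeed, the last term is negative only if $d|\lambda|<2$, and then $r<2$ and that term exceeds $-1/12$.

\begin{theorem}\label{thm2}
Let $-1<\lambda<0$. There are constants $d_0,C$, depending only on $\lambda$, such that the following holds for $r\in[1,1/|\lambda|]$. Statements about $\partial_r\Phi$ hold wherever it exists, hence for almost every $r$.
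\begin{enumerate}
\item If $d\ge d_0$ and $\frac1{d|\lambda|}<\theta<\frac1{\sqrt d}$, then
\[
\frac1C\,(r-1)\frac{(\Lambda-1)^2}\Lambda\le-\partial_r\Phi\le C\,(r-1)\frac{(\Lambda-1)^2}\Lambda .
\]
In particular $F$ is strictly decreasing in $r$ on all of $[1,1/|\lambda|]$.
\item Suppose $d\lambda^2>1$ and $d|\lambda|>\sqrt2$; the latter is automatic if $d\ge2$. As $\epsilon=\Lambda-1\downarrow0$,
\[
\Phi=\frac{\epsilon^2}{4Q(r)}+O(\epsilon^3),\qquad
\partial_r\Phi=-\frac{d|\lambda|-2}{d|\lambda|+1}\cdot\frac{r^2-1}{12\,r^2Q(r)^2}\,\epsilon^2+O\big((r-1)\epsilon^{5/2}\big),
\]
uniformly in $r$ and locally uniformly in $(d,\lambda)$. Hence, for small $\epsilon>0$, $F$ is strictly decreasing on $[1,1/|\lambda|]$ if $d|\lambda|>2$, and strictly increasing if $d|\lambda|<2$.
\item For all $d\ge1$ and all $\beta\ge1/d$,
\[
\limsup_n\partial_rF_n\le-\frac{\beta d}{(1+r)^2}\Big(\Gamma(r)-Cd^{-1/4}-C(\beta d)^{-1/2}\Big).
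\]
\end{enumerate}
\end{theorem}

\begin{remark}
Conclusion 1 removes the window $r-1<C_2d^{-1/4}$ of \citet{liu}, and its lower limit on $\theta$ is sharp by Theorem \ref{thm1}. Conclusion 2 shows that some lower bound on $d$ is necessary for $F$ to decrease. For example, $F$ increases in $r$ for $d=2$, $\lambda=-0.8$ and $\theta$ slightly above $5/8$. Conclusion 3 is a bound of Liu's form, without the restriction $\beta\le1$ and without the error term $2\beta$. Its coefficient $\Gamma$ is the one computed in Liu's proof.
\end{remark}

We first record the statistical consequence. Let $\hat d,\hat\lambda$ be consistent estimators. Given $\hat\beta$, let $\hat r$ minimize $|F(\hat d,\hat\lambda,r',\hat\beta)-\frac1nZ(\hat\beta,G)|$ over $r'\in[1,1/|\hat\lambda|]$.

\begin{corollary}
On the set $\{-1<\lambda<0,\ d\lambda^2>1,\ \sqrt2<d|\lambda|\ne2\}$ there is a continuous function $\beta(d,\lambda)$ such that, with $\hat\beta=\beta(\hat d,\hat\lambda)$, the estimator $\hat r$ is consistent for every $r\in[1,1/|\lambda|]$. For $d$ large in terms of $\lambda$, the same holds with $\hat\beta=\hat d^{-1/2}$.
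\end{corollary}

\begin{proof}
By the local uniformity in conclusion 2, we can choose $\beta(d,\lambda)$ continuously so that $F$ is strictly monotone in $r$. For large $d$, conclusion 1 gives the same at $\beta=d^{-1/2}$. Since $Z$ is $|E(G)|$-Lipschitz in $\beta$, we have $\frac1nZ(\hat\beta,G)\to F(d,\lambda,r,\beta)$ in probability. Continuity of $F$ then gives $F(d,\lambda,\min\{\hat r,1/|\lambda|\},\beta)\to F(d,\lambda,r,\beta)$. Strict monotonicity gives $\hat r\to r$.
\end{proof}

Theorem \ref{thm2} rests on two lemmas.

\begin{lemma}\label{lem:psi}
Let $-1<\lambda<0$ and $\Lambda>1$, and assume Condition \ref{cond}. There are $\Lambda_0(\lambda)$ and $d_0(\lambda)$ such that the following holds, uniformly in $r$ and in the maximizer $\nu$.
\begin{enumerate}
\item If $\Lambda\ge\Lambda_0$, then $\Psi\asymp\kappa\Lambda$, with constants depending only on $\lambda$.
\item If $\Lambda\le\Lambda_0$ and $d\ge d_0$, then $\Psi\asymp\kappa(\Lambda-1)^2$, with constants depending only on $\lambda$.
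\item In the setting of conclusion 2 of Theorem \ref{thm2},
\[
\rho=O(\sqrt\epsilon),\qquad m=\pm\sqrt{\epsilon/Q}\,\phi+O(\epsilon^{3/2}),\qquad
\Psi=\frac{d|\lambda|-2}{d|\lambda|+1}\cdot\frac{\kappa(1+r)^4}{12\,r^2Q^2}\,\epsilon^2+O(\kappa\epsilon^{5/2}).
\]
\end{enumerate}
\end{lemma}

The second lemma is a version of the localization step of \citet{liu}, and concerns the original Gibbs measure. Let $M_a(\sigma)$ be the mean spin in community $a$. Let $H_{ab}(\sigma)$ be $1/n$ times the sum of $\sigma_u\sigma_v$ over ordered adjacent pairs with labels $(a,b)$. Put
\[
y_0=\frac{1-\lambda}{r+\lambda},\qquad x^*=(1,-\min\{1,y_0\}),\qquad \varepsilon_*=d^{-1/2}+(\beta d)^{-1}.
\]

\begin{lemma}\label{lem:loc}
Let $-1<\lambda<0$ and $d\ge1$. For large $n$, both on $G$ and on $G$ with the node $n$ removed,
\[
\E\max_\sigma|H_{ab}-d\pi_aP_{ab}M_aM_b|\le C\sqrt d,\qquad \E\big\la\min_\pm|M\pm x^*|^2\big\ra\le C\varepsilon_*,
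\]
where $C$ depends only on $\lambda$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm2}]
Conclusion 1 and the derivative in conclusion 2 follow from Lemma \ref{lem:psi} and $\partial_r\Phi=-\Psi/(1+r)^2$. Strict monotonicity follows because $\Phi$ is Lipschitz in $r$. The formula for $\partial_\theta\Phi$ gives
\[
\partial_\theta\Phi=-\frac d2q(m)+O(\rho^4)=\frac{d|\lambda|\,\epsilon}{2Q}+O(\epsilon^2).
\]
Integrating from $\Lambda=1$, where $\Phi=0$, gives the expansion of $\Phi$.

For conclusion 3, use the weights $\exp(-\frac\beta2\sum_{uv\in E}\sigma_u\sigma_v)$. This changes $F_n$ by an amount that does not depend on $r$. Formula \eqref{eq:dpi} then holds for $\partial_{\pi_0}F_n$, with the increments taken for these weights. We use
\[
\la X\ra\le\log\la e^X\ra\le\la X\ra',
\]
where $\la\cdot\ra'$ is the measure tilted by $e^X$. We omit terms that vanish as $n\to\infty$.

For $V_0^n$, keep only the term in which the new spin has the sign opposite to $(PM)_0$. The lower inequality gives
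\[
V_0^n\ge\tfrac{\beta d}2\,\E\la|(PM)_0|\ra,\qquad L_0^n\ge-\tfrac\beta2\,\E\la M_0^2\ra .
\]
The upper inequality and exchangeability give
\[
V_1^n\le\log2-\frac\beta{2\pi_1}\E\la H_{10}+H_{11}\ra,\qquad L_1^n\le-\frac{\beta\,\E\la H_{11}\ra}{2d\pi_1P_{11}} .
\]
Since $P_{11}\ge(1+\lambda)/2$, Lemma \ref{lem:loc} yields
\[
\partial_{\pi_0}F_n\ge\tfrac{\beta d}2\big(\E\la\chi(M)\ra-C\varepsilon_*\big),\qquad
\chi(x)=|(Px)_0|+x_1(Px)_1+\tfrac\lambda2(x_0^2-x_1^2).
\]
The function $\chi$ is even and Lipschitz, so $\E\la\chi(M)\ra\ge\chi(x^*)-C\sqrt{\varepsilon_*}$.

If $y_0\ge1$, then $Px^*=(\lambda,-\lambda)-(1-\lambda)\kappa\mathbf 1$. If $y_0\le1$, then $Px^*=(\lambda(1+y_0),0)$. In both cases $\chi(x^*)=2\Gamma(r)$.
\end{proof}

\section{Proof of lemmas}\label{sec3}

\subsection{Proof of Lemma \ref{lem:rs}}

We start with three facts.

\emph{(a) The magnetizations concentrate.} We have $\partial_{\xi_a}\la S_a\ra=\sqrt n\,\la(S_a-\la S_a\ra)^2\ra$, and $S_a$ ranges over an interval of length at most $2$. Integrating over $\xi_a$ gives $\E\la(S_a-\la S_a\ra)^2\ra\le2n^{-1/2}$.

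\emph{(b) Pinning.} Let $w_1,w_2,\dots$ be independent uniform nodes, and let $T$ be uniform on $\{0,\dots,\lceil\sqrt n\rceil-1\}$. Put
\[
W=(\sigma_{w_1},\dots,\sigma_{w_T}),\qquad X_u=\la\sigma_u\mid W\ra .
\]
Let $\mathcal H_t$ be the conditional entropy of $\sigma_{w_{t+1}}$ given $\sigma_{w_1},\dots,\sigma_{w_t}$, averaged over the $w_i$. It is nonincreasing in $t$ and lies in $[0,\log2]$.

Take independent uniform nodes $u_1,\dots,u_k$. Given $W$, consider the relative entropy of the joint law of their spins with respect to the product of its marginals. By the chain rule, its mean is $\sum_{i<k}\E(\mathcal H_T-\mathcal H_{T+i})\le k^2n^{-1/2}$. By Pinsker's inequality, these spins are conditionally independent given $W$, up to $o(1)$ in mean total variation. This remains true if the labels of the $u_i$ are prescribed.

\emph{(c) Stochastic stability.} Let $u_1,\dots,u_k$ be uniform in prescribed communities, and let $s=\pm1$. Then
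\begin{equation}\label{eq:stab}
\E\log\Big\la\prod_{i\le k}(1-s\theta\sigma_{u_i})\Big\ra=\sum_{i\le k}\E\log(1-s\theta x_{u_i})+o(1).
\end{equation}
Indeed, the left side equals $\sum_i\E\log\la1-s\theta\sigma_{u_i}\ra_{i-1}$, where $\la\cdot\ra_{i-1}$ includes the first $i-1$ factors. Each community already carries a Poisson number of such factors, with mean of order $\sqrt n$, at independent uniform positions. Adding at most $k$ more changes the law of the system by $o(1)$ in total variation. The integrands are bounded, so \eqref{eq:stab} follows.

\medskip\noindent\emph{Conclusion 1.} Define
\[
D_u=\sqrt{1-x_u^2}-\big\la\sqrt{1-X_u^2}\big\ra\in[0,1].
\]
Let $\bar D$ be the supremum over $j\ge0$ and $a$ of $\limsup_n\E[D_u\mid\tau_u=a]$ in system $(n-j,n)$. If $p$ is the joint Gibbs law of $(W,\sigma_u)$, then
\[
D_u=2\sqrt{p(+)p(-)}-2\sum_w\sqrt{p(w,+)p(w,-)} .
\]
By Cauchy--Schwarz, this is $\frac12$-H\"older in $p$ for the total variation distance, with an absolute constant.

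Insert the node $v$ with label $a$, and condition on $k$ and on the labels of its neighbors. With probability $1-o(1)$, $v$ is not among $w_1,\dots,w_T$, so we may use the same $W$ in both systems. Below, $\la\cdot\ra$ refers to the smaller system. Put
\[
A_s=\prod_{i\le k}(1-s\theta X_{u_i}),\qquad B=-K\la S_a\ra .
\]
The factor \eqref{eq:insert} is bounded above and below. By (a) and (b), the law of $(W,\sigma_v)$ in the larger system is therefore within $o(1)$, in mean total variation, of the law
\[
p(w,s)\propto e^{Bs}\la I(W=w)A_s\ra .
\]
For this law the functional $D$ equals
\[
\frac{2\sqrt{\la A_+\ra\la A_-\ra}}{e^B\la A_+\ra+e^{-B}\la A_-\ra}
\Big(1-\frac{\la\sqrt{A_+A_-}\ra}{\sqrt{\la A_+\ra\la A_-\ra}}\Big)
\le\frac12\sum_{s=\pm1}\big(\log\la A_s\ra-\la\log A_s\ra\big).
\]
Here we bounded the prefactor by $1$, and then used $1-t\le-\log t$ and Jensen's inequality.

By (b), $\la A_s\ra$ differs by $o(1)$ in mean from the Gibbs average in \eqref{eq:stab}. With $\psi(x)=-\frac12\log(1-\theta^2x^2)$ we obtain
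\[
\E D_v\le\sum_{i\le k}\E\big[\la\psi(X_{u_i})\ra-\psi(x_{u_i})\big]+o(1).
\]
Since $2\theta^2<1$, we have $(1-\theta^2x^2)^2\ge1-x^2$ and $1+\theta^2x^2\le(1-x^2)^{-1/2}$. Hence
\[
\psi''(x)=\theta^2\frac{1+\theta^2x^2}{(1-\theta^2x^2)^2}\le\theta^2(1-x^2)^{-3/2}.
\]
So $\psi(x)+\theta^2\sqrt{1-x^2}$ is concave, and $\la\psi(X_u)\ra-\psi(x_u)\le\theta^2D_u$.

Now average over $k$ and the labels. Fatou's lemma applies because $D_v\le1$. We get $\bar D\le d\theta^2\bar D$, so $\bar D=0$. Strong concavity of $\sqrt{1-x^2}$ gives $\la(X_u-x_u)^2\ra\le2D_u$. Together with (b), this proves conclusion 1.

\medskip\noindent\emph{Conclusion 2.} Let $\mathcal T$ be the continuous map that sends $\nu$ to the pair of translates of $\CP(\omega_a)$ by $-K\pi_a(m_a-z_a)$. Insert $v$ again, and mark the larger system with a prime.

Apply conclusion 1 to a uniform node together with the neighbors of $v$. With (a), it shows that the distance between $\hat\nu'$ and $\hat\nu$ tends to $0$ in probability. It also shows that
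\[
x'_v=\tanh\Big(B-\sum_i\atanh(\theta x_{u_i})\Big)+o_P(1).
\]
For a continuous $f$ on $[-\infty,\infty]$, put $U(\nu)=\nu_a(f)-(\mathcal T\nu)_a(f)$. We compute $\E[U(\hat\nu')f(\atanh x'_v)\mid\tau_v=a]$ in two ways. Exchangeability gives $\E[U(\hat\nu')\hat\nu'_a(f)]+o(1)$. The last display gives $\E[U(\hat\nu')(\mathcal T\hat\nu')_a(f)]+o(1)$. Hence $\E U(\hat\nu')^2\to0$. Letting $f$ run over a countable dense family finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:unique}}

Existence follows from Lemma \ref{lem:rs} and compactness. Write $x=\tanh h$ and $x'=\tanh h'$. Since $2\theta^2<1$,
\[
g'(h)=\theta\frac{1-x^2}{1-\theta^2x^2}\le\theta\sqrt{1-x^2}.
\]
By Cauchy--Schwarz, $(g(h)-g(h'))^2\le\theta^2(h-h')(x-x')$. Also $(x-x')^2\le(h-h')(x-x')$.

Let $\nu$ be a $(K,z)$-solution and $\nu'$ a $(K,z')$-solution. Both have finite moments. Let $\cW_b$ be the minimum of $\E(h-h')(x-x')$ over couplings of $\nu_b$ and $\nu'_b$. Choose $a$ with $\cW_a=\cW:=\max_b\cW_b$.

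Couple the Poisson sums that define $\nu_a$ and $\nu'_a$ term by term, using the optimal couplings. The resulting pair $(h,h')$ satisfies
\[
\operatorname{Var}(h-h')\le d\theta^2\cW,\qquad|\E(h-h')-(B_a-B'_a)|\le d\theta\sqrt\cW .
\]
Let $\cW'\ge\cW$ be its cost, and put $t=|m_a-m'_a|$. Splitting $\cW'$ into a covariance and a product of means gives
\[
\cW'\le\theta\sqrt d\,\cW'-K\pi_at^2+t\big(K\pi_a|z-z'|+d\theta\sqrt\cW\big).
\]
Maximizing over $t$,
\[
(1-\theta\sqrt d)\,\cW\le\frac K2|z-z'|^2+\frac{d^2\theta^2}{2K\pi_0}\cW .
\]
As $K>K_0$, we get $\cW\le K|z-z'|^2/(1-\theta\sqrt d)$. Taking $z=z'$ gives uniqueness, and continuity follows by compactness.

Finally take $z'=0$ and the trivial $\nu'$. Then $m_b^2\le\cW$ and $\nu_b(g^2)\le\theta^2\cW$. Hence $\rho\le|B|+(d+\sqrt d)\theta\sqrt\cW\le C|z|$. \qed

\subsection{Proof of Lemma \ref{lem:psi}}

Since $\Phi>0$, the maximizer is nontrivial, so $\rho>0$. Put
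\[
\mu_a=\nu_a(h),\qquad\Delta=\mu_0-\mu_1,\qquad\Sigma=\mu_0+\mu_1,\qquad c=1+1/|\lambda| .
\]
The reflection $h\mapsto-h$ preserves fixed points, $\cB$ and $\Psi$. So we may assume $\Delta\ge0$. Note that $\pi_0\ge|\lambda|/2$.

We will use the bounds
\begin{equation}\label{eq:g}
|g|\le\theta\min\{|h|,2\},\qquad 0\le g'\le\theta,\qquad g'+|g''|\le6\theta\sech^2,\qquad g'^2+|gg''|\le\theta^2 .
\end{equation}
To check them, put $x=\tanh h$ and $p=(1-x^2)/(1-\theta^2x^2)$. Then $g'=\theta p$ and $g''=-2\theta p(1-p)/x$, and the first three bounds are direct. Moreover
\[
\frac{g}{\theta x}\le1+\frac{\theta^2x^2}{3(1-\theta^2x^2)}\le1+\frac{1-p}3 .
\]
So $g'^2+|gg''|\le\theta^2[p^2+2p(1-p)+\frac23p(1-p)^2]\le\theta^2$.

\paragraph{Step 1: a trapezoid formula.}
Let $\delta=\omega_0-\omega_1=d\lambda(\gamma_0-\gamma_1)$. It has mass $0$ and first moment $\Delta$. For $t\in[0,1]$ put
\[
\omega_t=\omega_0-t\delta,\qquad\nu_t=\CP(\omega_t),\qquad\cD f(h)=\int f(h+y)\,\delta(dy).
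\]
Then $\partial_t\nu_t(f)=-\nu_t(\cD f)$. The identity $\ell(h+y)-\ell(h)-\ell(y)=\log(1+\tanh h\tanh y)$ gives $\nu_a(\cD\ell)=d\lambda(L_{a0}-L_{a1})+\delta(\ell)$. Therefore
\[
\Psi=\nu_0(\ell)-\nu_1(\ell)-\tfrac12(\nu_0+\nu_1)(\cD\ell)=-\tfrac12\int_0^1t(1-t)\,\nu_t(\cD^3\ell)\,dt,
\]
where the second equality follows from two integrations by parts.

Let $\tilde\nu_t,\tilde\omega_t,\tilde\gamma_a$ be the reflections of $\nu_{1-t},\omega_{1-t},\gamma_{1-a}$. Let $\tilde\delta=\tilde\omega_0-\tilde\omega_1$, with associated operator $\tilde\cD$. Thus $\tilde\delta$ is minus the reflection of $\delta$, and it also has mass $0$ and first moment $\Delta$. Since $\ell$ is even, $\nu_{1-t}(\cD^k\ell)=(-1)^k\tilde\nu_t(\tilde\cD^k\ell)$. Hence
\begin{align}
\Psi&=(\nu_0-\tilde\nu_0)(\ell-\tfrac12\cD\ell)-\tfrac12\tilde\nu_0\big((\cD-\tilde\cD)\ell\big)\label{eq:T1}\\
&=-\tfrac14\int_0^1t(1-t)\Big[(\nu_t-\tilde\nu_t)(\cD^3\ell)+\tilde\nu_t\big((\cD^3-\tilde\cD^3)\ell\big)\Big]dt.\label{eq:T2}
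\end{align}

\paragraph{Step 2: comparison with the mirror image.}
The form of $P$ gives
\begin{equation}\label{eq:mirror}
\omega_a-\tilde\omega_a=d\sum_bP_{1-a,1-b}(\gamma_b-\tilde\gamma_b)+c\kappa\delta .
\end{equation}
Taking first moments,
\begin{equation}\label{eq:M}
\Sigma+d(\nu_0-\tilde\nu_0)(g)=c\kappa\Delta .
\end{equation}
For a signed measure $\omega$ on $[-\beta/2,\beta/2]$, define
\[
\|\omega\|=\sup\{|\omega(f)|:f(0)=f'(0)=0,\ |f''|\le1\}.
\]
Put
\[
\Xi=d\|\gamma_0-\tilde\gamma_0\|=d\|\gamma_1-\tilde\gamma_1\|,\qquad R=\Xi+c\kappa\|\delta\| .
\]
Then $\|\delta-\tilde\delta\|\le2\Xi$, and $\|\omega_t-\tilde\omega_t\|\le R$ by \eqref{eq:mirror}. By \eqref{eq:g}, both $\|\delta\|$ and $\omega_a(y^2)$ are at most $d\theta^2\min\{\rho^2,4\}$.

Let $\bar\nu_t=\int_0^1\CP((1-s)\omega_t+s\tilde\omega_t)\,ds$. The component with index $s$ has mean $(\frac12-t)\Delta+(\frac12-s)\Sigma$ and variance at most $d\theta^2\min\{\rho^2,4\}$. Its second moment is convex in the intensity, and so is at most $\rho^2$.

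The measure $\omega_t-\tilde\omega_t$ has mass $0$ and first moment $\Sigma$. Differentiating in $s$ therefore gives
\begin{equation}\label{eq:C}
(\nu_t-\tilde\nu_t)(f)=\Sigma\,\bar\nu_t(f')+(\omega_t-\tilde\omega_t)(f_\sharp),
\end{equation}
where $f_\sharp(0)=f_\sharp'(0)=0$ and $f_\sharp''(y)=\bar\nu_t(f''(\cdot+y))$. The last term is at most $R\sup|f_\sharp''|$ in absolute value. To bound $\Xi$ we combine \eqref{eq:C} with
\begin{equation}\label{eq:push}
(\gamma_0-\tilde\gamma_0)(f)=(\nu_0-\tilde\nu_0)(f\circ(-g)).
\end{equation}
If $f$ is a test function for $\|\cdot\|$, the first two derivatives of $f\circ(-g)$ are bounded by $|g|g'$ and $g'^2+|gg''|$.

\paragraph{Step 3: proof of conclusion 1.}
In this step, $o(\cdot)$ refers to $\Lambda\to\infty$ and constants depend only on $\lambda$.

Apply the Gibbs variational principle to independent spins with means $x=(1,-1/r)$ in the two communities. It gives
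\[
\Phi\ge\tfrac d4\log(1-\theta^2)-\tfrac{d\beta}4q(x)-\log2=-\tfrac{d\theta}2q(x)-O(1).
\]
So $q(m)\le q(x)+o(1)$ by \eqref{eq:mf}. Since $(x,\mathbf 1)_\pi=0$, \eqref{eq:q} gives $|m_0-m_1|\ge1+|\lambda|-o(1)$.

We have $dg=d\theta\tanh+O(1)$. Thus $\Delta=\delta(y)$ and \eqref{eq:M} become
\begin{equation}\label{eq:M2}
\Delta=\Lambda(m_0-m_1)+O(1),\qquad\Sigma+d\theta(m_0+m_1)=c\kappa\Delta+O(1).
\end{equation}
For large $\Lambda$ it follows that $m_0>0>m_1$ and $\Lambda\le\Delta\le3\Lambda$. The variances are at most $4$, so $\mu_0\ge-O(1)$ and $\mu_1\le O(1)$.

\emph{Case 1: $\min\{\mu_0,-\mu_1\}\ge\Lambda^{2/3}$.} Every component of $\bar\nu_0$ has mean at least $\Lambda^{2/3}$. By Chebyshev's inequality and \eqref{eq:C},
\[
|f'|+|f''|=O(\sech^2)\quad\Longrightarrow\quad(\nu_0-\tilde\nu_0)(f)=O\big(\Lambda^{-4/3}(|\Sigma|+R)\big).
\]
By \eqref{eq:g}, this applies to $g/\theta$, and to $\theta^{-2}f\circ(-g)$ for test functions $f$. It also applies to $\cD\ell/\Lambda$, because $\delta$ has mass $0$ and $|\delta|(|y|)=O(\Lambda)$.

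From \eqref{eq:push} and \eqref{eq:M} we get
\[
R=O\big(\kappa+\Lambda^{-4/3}(|\Sigma|+R)\big),\qquad\Sigma=c\kappa\Delta+O\big(\Lambda^{-1/3}(|\Sigma|+R)\big).
\]
Hence $\Sigma=(1+o(1))c\kappa\Delta$ and $R=O(\kappa)$. Since $\bar\nu_0(\ell')=1-o(1)$, \eqref{eq:T1} gives $\Psi=(1+o(1))\Sigma+O(R)\asymp\kappa\Lambda$.

\emph{Case 2: $\min\{\mu_0,-\mu_1\}<\Lambda^{2/3}$.} Suppose $\mu_0<\Lambda^{2/3}$. Then $\Sigma=-\Delta+o(\Lambda)$ and $m_1=-1+o(1)$, which contradicts the second equation in \eqref{eq:M2}.

So $\mu_1=o(\Lambda)$, $\Sigma=\Delta+o(\Lambda)$ and $m_0=1-o(1)$. Now \eqref{eq:M2} gives $c\kappa\ge1-o(1)$, so $\kappa\asymp1$. Also $V_a=|\mu_a|+O(1)$ and $dL_{aa}=-d\theta m_a^2+O(1)$. Since $|m_0+m_1|\le1$,
\[
\Psi=\Delta\Big(1-\frac{m_0+m_1}2\Big)+o(\Lambda)\asymp\kappa\Lambda .
\]
This proves conclusion 1 and fixes $\Lambda_0$.

\paragraph{Step 4: estimates common to conclusions 2 and 3.}
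We consider either $d\to\infty$ with $\Lambda\le\Lambda_0$, or $\Lambda\downarrow1$ with $(d,\lambda)$ in a compact subset of the allowed region. In both cases $d\theta$ and $(1-d\theta^2)^{-1}$ are bounded.

By \eqref{eq:mf}, $|m|^2=O(\Lambda-1)$. The fixed point $\nu$ is the $(2K_0,m)$-solution, so Lemma \ref{lem:unique} gives $\rho^2=O(\Lambda-1)$. Thus
\[
\eta:=d\theta^2\rho\to0
\]
in both cases. From $\rho^2\le\max_a\mu_a^2+d\theta^2\rho^2$ we get $\rho\asymp|\Sigma|+\Delta$.

By \eqref{eq:g}, \eqref{eq:C} and \eqref{eq:push}, $\Xi\le d\theta^2(\rho|\Sigma|+R)$. Since $\|\delta\|\le\eta\rho$, it follows that $R=O(\eta(|\Sigma|+\kappa\Delta))$. By \eqref{eq:M} and \eqref{eq:C},
\begin{equation}\label{eq:Sig}
\Sigma\,\big(1+d\bar\nu_0(g')\big)=c\kappa\Delta+O(R).
\end{equation}
Consequently
\[
\Sigma\asymp\kappa\Delta,\qquad\rho\asymp\Delta,\qquad R=O(\eta\kappa\Delta).
\]

Next let $\rho_6^6=\max_a\nu_a(h^6)$. The $k$th cumulant of $\nu_a$ is $\omega_a(y^k)$, whose absolute value is at most $d\theta^k\max_b\nu_b(|h|^k)$. Expand the sixth moment in cumulants and use $\nu_b(|h|^3)^2\le\rho^2\rho_6^4$. This gives $\rho_6^6\le d\theta^6\rho_6^6+O(\rho\rho_6^5)$, so $\rho_6=O(\rho)$. In particular
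\[
\Delta=d|\lambda|(\nu_0-\nu_1)(g)=\Lambda\Delta+O(\rho^3).
\]
Together with $\rho^2=O(\Lambda-1)$, this shows $\Delta^2\asymp\Lambda-1$.

We now estimate the two terms in \eqref{eq:T2}. We have $\|\cD f-\Delta f'\|_\infty\le\eta\rho\|f''\|_\infty$, and the same holds for $\tilde\cD$. By \eqref{eq:C}, the first term is
\begin{equation}\label{eq:first}
(\nu_t-\tilde\nu_t)(\cD^3\ell)=\Sigma\Delta^3\,\bar\nu_t(\ell^{(4)})+O(\eta\kappa\Delta^4).
\end{equation}
The operators $\cD$ and $\tilde\cD$ commute. So the second term is $(\delta-\tilde\delta)(f_t)$, where
\begin{equation}\label{eq:second}
f_t(y)=\tilde\nu_t\big((\cD^2+\cD\tilde\cD+\tilde\cD^2)\ell(\cdot+y)\big),\qquad
f_t''(y)=3\Delta^2\tilde\nu_t\big(\ell^{(4)}(\cdot+y)\big)+O(\eta\Delta^2).
\end{equation}
Note that $\delta-\tilde\delta$ vanishes on affine functions.

\paragraph{Step 5: proof of conclusion 2.}
Here $d\theta^2=O(1/d)$ and $\rho=O(1)$. The second term is $O(\Xi\Delta^2)=O(\kappa\Delta^4/d)$, and the components of $\bar\nu_t$ have variance $O(1/d)$. So \eqref{eq:T2} and \eqref{eq:first} give
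\[
\Psi=-\frac{\Sigma\Delta^3}{24}\,\E\,\ell^{(4)}(Y)+O(\kappa\Delta^4/d),\qquad Y=(\tfrac12-t)\Delta+(\tfrac12-s)\Sigma .
\]
In $Y$, the variable $t$ has density $6t(1-t)$, and $s$ is independent and uniform on $[0,1]$.

The density of $Y$ is a convolution of even log-concave laws, so it is even and log-concave. Its law is therefore a mixture of uniform laws on intervals $[-y,y]$ with $0<y\le\mu_0=O(1)$. The mean of $-\ell^{(4)}$ over such an interval is $2\tanh y\,\sech^2y/y\asymp1$. For large $d$ we conclude that $\Psi\asymp\kappa\Delta^4\asymp\kappa(\Lambda-1)^2$.

\paragraph{Step 6: proof of conclusion 3.}
Here $\eta\asymp\rho\asymp\Delta\asymp\sqrt\epsilon$, and $\theta=\theta_c+O(\rho^2)$ with $\theta_c=1/(d|\lambda|)$.

\emph{The size of the solution.} We have $g(h)=\theta h-\frac13\theta(1-\theta^2)h^3+O(|h|^5)$. Write $\nu(h^k)$ for the vector of $k$th moments, and multiply vectors coordinatewise. The first three cumulants give
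\begin{align*}
\mu&=-d\theta P\mu+\tfrac13d\theta(1-\theta^2)P\nu(h^3)+O(\rho^5),\\
\nu(h^2)&=\mu^2+d\theta^2P\nu(h^2)+O(\rho^4),\\
\nu(h^3)&=3\mu\,\nu(h^2)-2\mu^3-d\theta^3P\nu(h^3)+O(\rho^5).
\end{align*}
Let $\zeta=(\mu,\phi)_\pi$ and $w=(r-1)/\sqrt r$, so that $\phi^2=\mathbf 1+w\phi$. Projecting the first equation on $\mathbf 1$ gives $\mu=\zeta\phi+O(\rho^3)$, so $\zeta\asymp\rho$. The second equation gives
\[
\nu(h^2)=\zeta^2\Big(\frac{\mathbf 1}{1-d\theta_c^2}+\frac{w\phi}{1+\theta_c}\Big)+O(\rho^4).
\]
Projecting the third equation on $\phi$,
\[
(1-\theta^2)(\nu(h^3),\phi)_\pi=\zeta^3\Big(\frac3{1-d\theta_c^2}+\frac{3w^2}{1+\theta_c}-2-2w^2\Big)+O(\rho^5)=3Q\zeta^3+O(\rho^5).
\]
The projection of the first equation on $\phi$ now reads $\epsilon\zeta=Q\zeta^3+O(\rho^5)$. Since $m=\mu+O(\rho^3)$, this proves the claim about $m$. It also gives
\begin{equation}\label{eq:Delta}
\Delta^2=\frac{(1+r)^2}{r}\cdot\frac\epsilon Q+O(\epsilon^2).
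\end{equation}

\emph{The asymmetry of the solution.} Since $1+d\bar\nu_0(g')=c+O(\rho^2)$, \eqref{eq:Sig} gives $\Sigma=\kappa\Delta+O(\kappa\rho^2)$.

Define $\|\cdot\|_*$, $\Xi_*$ and $R_*$ as in Step 2, with the constraint $|f''|\le1$ replaced by $|f''(y)|\le|y|$. Then $\|\delta\|_*=O(\rho^3)$. A continuous function bounded by $\rho+|y|$ is the sum of two continuous functions bounded by $\rho$ and by $|y|$. So \eqref{eq:C} shows that
\begin{equation}\label{eq:fine}
f'(0)=0,\ |f''(h)|\le|h|\quad\Longrightarrow\quad|(\nu_0-\tilde\nu_0)(f)|\le\Sigma\rho^2+\rho R+R_* .
\end{equation}
If $f$ is a test function for $\|\cdot\|_*$, then $|(f\circ(-g))''|\le\theta^3|h|$ by \eqref{eq:g}. Thus $R_*\le d\theta^3R_*+O(\kappa\rho^3)$, and $R_*=O(\kappa\rho^3)$.

Apply \eqref{eq:fine} to a multiple of the even function $g^2-\theta^2h^2$. This gives
\[
\delta(y^2)=d\lambda(\nu_0-\nu_1)(g^2)=-\Lambda\theta\,(\nu_0-\nu_1)(h^2)+O(\kappa\rho^3).
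\]
Since $(\nu_0-\nu_1)(h^2)=\Sigma\Delta+\delta(y^2)$, we find
\[
\delta(y^2)=-\frac{\theta_c}{1+\theta_c}\,\kappa\Delta^2+O(\kappa\rho^3).
\]

\emph{The value of $\Psi$.} We have $\ell^{(4)}(0)=-2$. So \eqref{eq:first} equals $-2\kappa\Delta^4+O(\kappa\rho^5)$. In \eqref{eq:second}, $f_t''(y)=-6\Delta^2+O(\rho^3+\rho^2|y|)$. Since $\tilde\delta(y^2)=-\delta(y^2)$,
\[
(\delta-\tilde\delta)(f_t)=-6\Delta^2\delta(y^2)+O(\rho^3\Xi+\rho^2\Xi_*)=\frac{6\theta_c}{1+\theta_c}\kappa\Delta^4+O(\kappa\rho^5).
\]
Substituting both terms into \eqref{eq:T2},
\[
\Psi=\frac{1-2\theta_c}{12(1+\theta_c)}\,\kappa\Delta^4+O(\kappa\rho^5).
\]
With \eqref{eq:Delta} and $\theta_c=1/(d|\lambda|)$, this is the claimed formula. \qed

\subsection{Proof of Lemma \ref{lem:loc}}

Given the labels and $\sigma$, $nH_{ab}$ is a sum of independent terms bounded by $2$, with total variance $O(dn)$. Bernstein's inequality and a union bound over the $2^n$ configurations give the first estimate, since the community proportions converge to $\pi$.

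The Gibbs mean of $\sum_{uv\in E}\sigma_u\sigma_v=\frac n2\sum_{a,b}H_{ab}$ exceeds its minimum by at most $2n\log2/\beta$. Hence
\[
\E\la q(M)\ra\le\min_{[-1,1]^2}q+C\varepsilon_* .
\]
It remains to show that $q(x)-q(x^*)\ge C^{-1}\min_\pm|x\pm x^*|^2$ on $[-1,1]^2$. Completing the square,
\[
q(x)=\pi_1P_{11}(x_1+y_0x_0)^2-\frac{\pi_0|\lambda|}{P_{11}}x_0^2 .
\]
If $y_0\le1$, this identity gives the bound directly.

If $y_0>1$, then $x^*=(1,-1)$, and the identity gives the bound on the side $x_0=1$. The bound extends to the side $x_1=-1$ because $q(t,-1)-q(1,-t)=\kappa(1-t^2)\ge0$. It extends to the other two sides because $q$ is even. Finally it extends to the interior, because $q$ is homogeneous and $q(x^*)\le q(1,-1/r)=\lambda/r\le-\lambda^2$. \qed

\section{Concluding remarks}\label{sec4}

We have identified the limit of the log partition function under Condition \ref{cond} and located its phase transition. We have also determined the sign and the order of its derivative in $r$, both for large degree and near the transition.

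Some cases are not settled. Outside Condition \ref{cond} we have only the one-sided bound in conclusion 3 of Theorem \ref{thm2}, which gives no sign for $r$ near $1$. The expansion at the transition does not cover $d|\lambda|\le\sqrt2$, and the leading term of the derivative vanishes at $d|\lambda|=2$. For moderate $d$ away from the transition, Theorem \ref{thm1} gives an exact formula for the derivative, but we do not know its sign.

\end{document}
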